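# THE LIMITS OF CONVEX PENALTIES IN HIGH-DIMENSIONAL ADDITIVE MODELING

Claude

*Autonomous unpublished manuscript*

We determine how far convex componentwise penalties can improve the oracle inequality of Meier, van de Geer and Bühlmann for sparse additive models. For twice differentiable components, their bound involves the sum $V$ of the squared roughnesses, whereas nonconvex methods need only the sum $U$ of their $2/5$th powers. Under their compatibility condition, and in an explicit range of parameters, the best worst-case prediction error of a convex penalty is $n^{-4/5}U^{5/8}V^{3/8}$, apart from a logarithm contained in that condition. No estimator of any kind satisfies their full inequality with a power of the roughness below two. We also give matching bounds under $\ell_1$-compatibility. Finally, for one active component, a convex penalty can adapt to the roughness on all $\delta$-incoherent designs if and only if $\delta=O(n^{-1/10}\sqrt{\log p})$.

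**1. Introduction.** Sparse additive models are usually fitted by least squares with a convex penalty on each component. Meier, van de Geer and Bühlmann [10] combined the empirical norm of a component $f_j$ with its Sobolev seminorm $I(f_j)$. In their oracle inequality, an active component contributes in proportion to $1+I^2(f_j)$. Later work obtained minimax rates [9, 11], refined the dependence on the roughness [12, 13, 16] and achieved adaptation to unknown smoothness [15]. These results use different conditions on the design. Minimax lower bounds do not tell us which of the differences between them are forced by these conditions, or by convexity.

The question arises in Section 5.2 of [10]. It is suggested there that a penalty linear in $I$ would replace $I^2$ by $I$ in the oracle inequality, and that an "ideal" nonconvex penalty with the power $I^{2/5}$ would adapt to small roughness. In this paper, we prove lower bounds for all convex componentwise penalties and give penalties which attain them. Under the assumptions of [10], the square cannot be lowered, and the sharp bound is a geometric mean of the bound in [10] and the ideal one. A gap between convex and nonconvex methods persists when all pairs of covariates are nearly independent.

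**2. Convex penalties for additive models.** We observe

$$Y_i=\sum_{j=1}^p f_j^0(x_i^{(j)})+\varepsilon_i,\qquad i=1,\ldots,n,$$

with a fixed design in $[0,1]^p$, $p\ge3$, and independent $N(0,1)$ errors. Functions are identified with their vectors of values, with inner product $(f,g)_n=n^{-1}\sum_if_ig_i$ and norm $\|\cdot\|_n$. Let $\mathcal H_j$ be the space of centered functions of $x^{(j)}$. We write $f=\sum_jf_j$ with $f_j\in\mathcal H_j$.

Fix an integer $m\ge1$. Let $I^2(f_j)$ be the infimum of $\int_0^1|F^{(m)}|^2$ over all interpolants $F$ of $f_j$, and put

$$\alpha=1-\frac1{2m},\qquad\gamma=\frac2{2m+1},\qquad\rho_n=n^{-2m/(2m+1)}.$$

The positive constants $c$ and $C$ may change from line to line. They depend only on $m$ and, in Theorems 1 and 2, on the constant $\phi$ below.

2.1. *The class of penalties.* We study the estimators

$$(\hat f_1,\ldots,\hat f_p)\in\arg\min\Big\{\|Y-f\|_n^2+\sum_{j=1}^pJ(f_j)\Big\}.\tag{1}$$

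A *convex penalty* is a rule which assigns to the empirical distribution of a covariate a lower semicontinuous convex function $J$ on its centered functions, with values in $[0,\infty]$ and $J(0)=0$. We assume that the minimum in (1) is attained. The rule may depend on $n$, $p$ and all parameters of the class under study. This covers sparsity-smoothness penalties, total variation, wavelet and multiresolution lassos, basis truncation and convex constraints on the components.

Let $\mathcal A=\{j:f_j^0\ne0\}$. For $w\ge0$, define

$$\tau^2(f_j)=\|f_j\|_n^2+w^2I^2(f_j),\qquad\tau_{\rm in}(f)=\sum_{j\in\mathcal A}\tau(f_j),\qquad\tau_{\rm out}(f)=\sum_{j\notin\mathcal A}\tau(f_j).$$

COMPATIBILITY CONDITION. For some $0<\phi\le1$, every $f$ with $\tau_{\rm out}(f)\le3\tau_{\rm in}(f)$ satisfies

$$\phi^2\sum_{j\in\mathcal A}\|f_j\|_n^2\le\|f\|_n^2+w^2\sum_{j\in\mathcal A}I^2(f_j).\tag{2}$$

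In [10], $w^2\asymp(\log p/n)^{2m/(2m+1)}$ and the constant 3 is replaced by a larger one. This makes no difference here, because the designs in Theorem 2 satisfy (2) for *all* $f$. For $w=0$, one obtains a restricted eigenvalue condition [3, 9]. Theorem 1 of [10] gives, with large probability,

$$\|\hat f-f^0\|_n^2+w\sum_{j=1}^p\|\hat f_j-f_j^0\|_n\le Cw^2\sum_{j\in\mathcal A}\big(1+I^r(f_j^0)\big)\tag{3}$$

with $r=2$, where $C$ depends on $\phi$.

2.2. *Oracle results.* Let $\mathcal F(s,U,V)$ consist of the additive functions with exactly $s$ nonzero components and

$$\sum_jI^\gamma(f_j)\le U,\qquad\sum_jI^2(f_j)\le V.$$

We write

$$D_0=s\log p/n,\qquad D=\rho_nU,\qquad W=w^2V.$$

The bound (3) is then of order $sw^2+W$. We call $D_0+D$ the *ideal bound*.

LEMMA 1. *There are nested subspaces $\mathcal H_{j,0}\subset\mathcal H_{j,1}\subset\cdots$ with union $\mathcal H_j$, determined by the empirical distribution of $x^{(j)}$, such that $\dim\mathcal H_{j,l}\le C2^l$ and every $f_j$ is within $\|\cdot\|_n$-distance $2^{-ml}I(f_j)$ of $\mathcal H_{j,l}$.*

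REMARK 1. The ideal bound is attainable on every design. Consider subspaces $S$ with weights $x_S\ge0$ and $\sum_Se^{-x_S}\le e$. By [4], model selection has risk at most $C\inf_S\{\mathrm{dist}^2(f^0,S)+(\dim S+x_S+1)/n\}$. Apply this to the sums of spaces $\mathcal H_{j,l_j}$, with weight $2^{l_j}+\log p$ for each summand.

Let $l_0$ be the smallest integer with $2^{l_0}\ge\log p$. Let $Q_{j,l_0}$ project on $\mathcal H_{j,l_0}$ and, for $l>l_0$, let $Q_{j,l}$ project on $\mathcal H_{j,l}\ominus\mathcal H_{j,l-1}$. For a sufficiently large constant $C_0$, put

$$B(f_j)=C_0\sum_{l\ge l_0}\sqrt{2^l/n}\,\|Q_{j,l}f_j\|_n.$$

This is a version of the multiresolution group lasso penalty of [15]. We add it to the penalty of [10].

THEOREM 1. *Let $f^0\in\mathcal F(s,U,V)$ and suppose that the compatibility condition holds. There are $\lambda_1,\lambda_3\ge0$, depending only on $m,n,p,s,U,V,w$ and $\phi$, such that the penalty $J=B+\lambda_1\tau+\lambda_3I^2$ gives, with probability at least $1-p^{-2}$,*

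$$\|\hat f-f^0\|_n^2\le C\big(D_0+D+\sqrt{D_0W}+D^{1-\alpha/2}W^{\alpha/2}\big)$$

*and*

$$\sum_{j=1}^p\tau(\hat f_j-f_j^0)\le C\sqrt{s(D_0+D+W)}.$$

The proofs are in Appendix A. When $W\le D_0+D$, and in particular when $w=0$, a suitably tuned convex penalty thus attains the ideal bound.

2.3. *Lower bounds.* We turn to the case $W\ge D$, and assume

$$V^{\gamma/2}\le U\le s^{1-\gamma/2}V^{\gamma/2},\tag{4}$$

$$D\le W\le1/s,\qquad\sqrt{D_0W}\le D^{1-\alpha/2}W^{\alpha/2}.\tag{5}$$

Condition (4) holds whenever $U$ and $V$ are the actual values of the two sums. The restriction $W\le1/s$ ensures that our designs fit into $n$ rows. Under the remaining inequalities in (5), the two bounds of Theorem 1 reduce to $CD^{1-\alpha/2}W^{\alpha/2}$ and $C\sqrt{sW}$. Both are sharp.

THEOREM 2. *Fix $0<\phi<1$. Let $n$ be a sufficiently large power of two, $p\ge n$, $s\ge11$ and $w^2\ge\rho_n$. Assume (4) and (5).*

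(i) *For every list of at most $p^{cs}$ convex penalties, there are a design and an $f^0\in\mathcal F(s,U,V)$ such that, with probability at least $1-p^{-cs}$, all penalties in the list give*

$$\|\hat f-f^0\|_n^2\ge cD^{1-\alpha/2}W^{\alpha/2}.$$

(ii) *For every estimator whatsoever, there are a design and an $f^0\in\mathcal F(s,U,V)$ such that, with probability at least $1/2$,*

$$\sum_{j=1}^p\|\hat f_j-f_j^0\|_n\ge c\sqrt{sW}.$$

*In both cases, (2) holds for all $f$, and all but at most four components satisfy $I^\gamma(f_j^0)\le U/s$.*

The proof is in Appendix B. Part (i) holds simultaneously over the list. It therefore covers any data-driven choice from a grid of tuning parameters of that size.

The mechanism is as follows. To keep noise out of the inactive components, a convex penalty must grow at least linearly in most directions. Many smooth components then carry a large total penalty. Condition (2) allows a rough function of another covariate to approximate their sum. If this function is cheap, the estimator accepts the approximation. If it is expensive, the estimator fails on the rough components which are really present.

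COROLLARY 1. *Fix $r<2$ and $\phi<1$, and let $p=n$ and $w^2\asymp(\log n/n)^{2m/(2m+1)}$. No estimator satisfies (3) with a fixed constant and probability tending to one, uniformly under the compatibility condition. For convex penalties, this remains true when the second term on the left of (3) is dropped.*

PROOF. We may assume $r\ge1$. Take $s=\lfloor n^{1/10}\rfloor$, $U=s$ and $V=s^{2/r}$. Then (4) and (5) hold for large $n$. For the functions in Theorem 2, the right-hand side of (3) is at most $6Csw^2$. The two lower bounds make the respective terms on the left exceed $sw^2$ by factors of order $(V/s)^{\alpha/2}/\sqrt{\log n}$ and $\sqrt{V/s}$. Both factors diverge. $\square$

EXAMPLE 1 ($m=2$, $p=n$, $w=n^{-2/5}$, $U=s$, $V=s^2$, $11\le s\le n^{4/15}$). For the functions in Theorem 2, the right-hand side of (3) is $O(s^2n^{-4/5})$ if $r=2$ and $O(sn^{-4/5})$ if $r=1$. The ideal bound is also of order $sn^{-4/5}$. The best worst-case prediction error of a convex penalty is of exact order $s^{11/8}n^{-4/5}$.

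2.4. *Comparison with related results.* The closest lower bound is that of Zhang, Wainwright and Jordan [17], which extends examples for the lasso in [6, 7]. It shows that coordinate-separable penalties have a slow rate in sparse linear regression when the restricted eigenvalue tends to zero. The idea of offering the estimator a cheap approximate representation comes from this line of work. The penalties in [17] may depend on the whole design, which we do not allow. On the other hand, ours are arbitrary convex functions on each $\mathcal H_j$, and the compatibility constant stays fixed and may be close to one.

Lower bounds for the lasso in terms of its compatibility constant are given in [1, 14], and Lemma 4 below is in the spirit of the noise barrier of [2]. Barriers for convex penalties under Gaussian designs, at the level of constants, are found in [5].

Bounds involving $\sum_jI(f_j^0)$ are proved in [9, 12, 13] under design conditions different from (2). Corollary 1 shows that such a change is necessary. Yuan and Zhou [16] argue heuristically that a sum of two norms cannot be optimal when the roughness is very unequal. Yao and Zhang [15] obtain adaptive rates with a convex penalty, under a condition weighted by resolution level. The next section shows that the usual unweighted conditions do not suffice for this, whatever the convex penalty.

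**3. Extensions.** We now consider design conditions which contain no roughness term. Call a design *$\delta$-incoherent* if

$$|(f_i,f_j)_n|\le\delta\|f_i\|_n\|f_j\|_n\qquad\text{for all }i\ne j,\ f_i\in\mathcal H_i,\ f_j\in\mathcal H_j.$$

In this section, $n$ and $1/\delta\ge2$ are powers of two and $p\ge n$. The constants do not depend on $\delta$. We write $\|f_j\|_{\rm Sob}=\|f_j\|_n+I(f_j)$.

3.1. *On the compatibility condition.* Suppose that the $\ell_1$-compatibility inequality $(\sum_{\mathcal A}\|f_j\|_n)^2\le Cs\|f\|_n^2$ holds. After optimizing its tuning parameters, the oracle inequality of Tan and Zhang [13] gives a prediction error of order at most

$$D_0+s^{1-\gamma}\rho_n\Big(\sum_jI(f_j^0)\Big)^\gamma;\tag{6}$$

see also [12]. If one component dominates, the second term exceeds $D$ by the factor $s^{1-\gamma}$. No convex penalty removes this factor.

THEOREM 3. *Let $k$ be a power of two, $s\delta^2\ge2$ and $n\ge32(k/\delta)\max(s,k/\delta)$. Put $R=s\delta^2k^{m+1/2}n^{-1/2}$. For every list of $M$ convex penalties, there are a $\delta$-incoherent design and an $f^0$ with $s$ nonzero components with the following properties.*

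(i) *One component has $\|f_j^0\|_{\rm Sob}\le CR$, and the others have $\|f_j^0\|_{\rm Sob}\le C\delta\sqrt{k/n}$.*

(ii) *For all $f$,*

$$(1-\delta^2)\Big(\sum_{j\in\mathcal A}\|f_j\|_n\Big)^2\le s\|f\|_n^2,\qquad\sum_{j\in\mathcal A}\|f_j\|_n^2\le3s\delta^2\|f\|_n^2.$$

(iii) *With probability at least $1-CMe^{-ck}$, all penalties in the list give*

$$\|\hat f-f^0\|_n^2\ge cs\delta^2k/n=c(s\delta^2)^{1-\gamma}\rho_nR^\gamma.$$

For fixed $\delta$ and $k\ge\log p$, this matches (6).

EXAMPLE 2 ($m=2$, $p=n$, $\delta$ fixed, $k\asymp n^{3/23}$, $s\asymp n^{4/23}$). Here $\sum_j\|f_j^0\|_{\rm Sob}^{2/5}$ is bounded, and the ideal bound is $O(n^{-4/5})$. The best rate for convex penalties is $n^{-16/23}$.

REMARK 2. If (2) holds for all $f$ with $w=0$, Lemma 2 shows that $J=B$ has error at most $C(\phi^{-2}D_0+\phi^{-2(1-\gamma)}D)$. Theorem 3 matches this when $\phi^{-2}=3s\delta^2$ and $k\ge s\log p$. For $m=2$, the factor $\phi^{-6/5}$ is therefore sharp for convex penalties.

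3.2. *Adaptivity.* Theorem 1 uses tuning parameters which depend on the roughness. We ask whether a single penalty can serve all levels of roughness, even for one active component. Let $\psi_J(R)$ be the supremum of $\mathbb E\|\hat f-f^0\|_n^2$ over all $\delta$-incoherent designs and all $f^0$ with one component, of norm $\|f_j^0\|_{\rm Sob}\le R$. For $1\le k\le n^{1/(2m+1)}$, put

$$\Phi_k(R)=\min\Big\{R^2,\ \rho_nR^\gamma+\frac{\delta^2k}n+\frac{Rk^{1/2-m}}{\sqrt n}\Big\}.$$

THEOREM 4. (i) *For every convex penalty $J$, there is such a $k$ with $\psi_J(R)+1/n\ge c\Phi_k(R)$ for all $0<R\le1$.*

(ii) *For every such $k$, there is a convex penalty $J$ with $\psi_J(R)\le C(\Phi_k(R)+\log p/n)$ for all $0<R\le1$.*

Up to the term $\log p/n$, the curves $\Phi_k$ thus describe everything that convex penalties can achieve.

COROLLARY 2. *A convex penalty with $\psi_J(R)=O(\log p/n+\rho_nR^\gamma)$, uniformly in $0<R\le1$, exists if and only if $\delta^2=O(n^{-1/(2m+1)}\log p)$.*

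PROOF. Sufficiency follows from part (ii) with $k=n^{1/(2m+1)}$. Conversely, the bound at $R=1$ forces $k$ in part (i) to be of order $n^{1/(2m+1)}$. Put $y=\delta^2n^{1/(2m+1)}$. The bound at $R=\sqrt{y/n}$ then gives $y=O(\log p+y^{\gamma/2})$, and hence $y=O(\log p)$. $\square$

For instance, let $m=2$, $p=n$ and $\delta$ be fixed. A convex penalty with risk $O(n^{-4/5})$ on the unit ball still has risk of order $n^{-4/5}$ on the ball of radius $n^{-2/5}$. The ideal bound there is $n^{-24/25}$.

**4. Conclusions.** Under the compatibility condition of [10], the squared roughness in the oracle inequality cannot be replaced by a smaller power. The prediction bound can still be improved, to $D^{1-\alpha/2}W^{\alpha/2}$, and in the range (4)–(5) convex penalties can go no further. Under $\ell_1$-compatibility, their limit is (6). Under a restricted eigenvalue condition they attain the ideal bound after tuning, but a single penalty does not do so in general.

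The lower bounds concern the worst case over fixed designs, and our examples have repeated covariate values. Except for Theorem 2(ii), they do not apply to penalties built from the joint design or from a pilot fit. They are not statements about computational complexity.

## APPENDIX A: PROOFS OF THE UPPER BOUNDS

Write $\Delta=\hat f-f^0$ and $\Delta_j=\hat f_j-f_j^0$, and let $\Pi_j$ project on $\mathcal H_j$. The optimality conditions for (1) are

$$2\Pi_j(Y-\hat f)\in\partial J(\hat f_j),\qquad j=1,\ldots,p.\tag{7}$$

By monotonicity of subgradients, the vector $\hat f$ is unique and is a 1-Lipschitz function of $Y$.

If $G\ge0$ is a $\sigma$-Lipschitz function of a standard Gaussian vector, then Gaussian concentration and $\mathrm{Var}(G)\le\sigma^2$ give

$$\mathbb P\big(|G-(\mathbb EG^2)^{1/2}|>x\big)\le2\exp\big(-x^2/(8\sigma^2)\big).\tag{8}$$

PROOF OF LEMMA 1. Cut $[0,1]$ at the points $i2^{-l}$ and at the empirical quantiles of order $i2^{-l}$. Take as cells the cut points themselves and the open intervals between them. These partitions are nested and have at most $C2^l$ cells. Each open cell has length and empirical mass at most $2^{-l}$.

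Let $\mathcal H_{j,l}$ consist of the centered functions which are polynomials of degree less than $m$ on each cell. It equals $\mathcal H_j$ once $2^l>n$. On an open cell, the squared Taylor remainder of an interpolant $F$ is at most $2^{-l(2m-1)}\int_{\rm cell}|F^{(m)}|^2$. Multiply by the mass and sum over the cells. Centering the approximation does not increase the error. $\square$

LEMMA 2. *On an event $\mathcal S$ of probability at least $1-p^{-2}$, we have $2|(\varepsilon,f_j)_n|\le B(f_j)/2$ for all $j$ and $f_j$. If $J=B+J'$, then on $\mathcal S$,*

$$\|\Delta\|_n^2+\sum_j\big[J'(\hat f_j)-J'(f_j^0)\big]\le C_1\sum_{j\in\mathcal A}\inf_{k>0}\Big\{\sqrt{\frac{k+\log p}n}\,\|\Delta_j\|_n+\frac{k^{1/2-m}}{\sqrt n}I(f_j^0)\Big\}.$$

*For $f^0\in\mathcal F(s,U,V)$, the right-hand side is at most $2C_1\Psi(x)$, where*

$$x^2=\sum_{j\in\mathcal A}\|\Delta_j\|_n^2,\qquad\Psi(x)=\sqrt{D_0}\,x+D^{1-\alpha/2}x^\alpha.$$

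PROOF. Let $\mathcal S$ be the event that $\|Q_{j,l}\varepsilon\|_n\le(C_0/4)\sqrt{2^l/n}$ for all $j$ and $l\ge l_0$. For large $C_0$, (8) bounds each failure probability by $2\exp(-4\cdot2^l)$. These bounds sum to at most $p^{-2}$.

Comparing the objective at $\hat f$ and $f^0$ bounds the left-hand side by $\sum_j[B(\Delta_j)/2+B(f_j^0)-B(\hat f_j)]$. For any vectors $v$ and $d$,

$$\|d\|/2+\|v\|-\|v+d\|\le2\min(\|d\|,\|v\|).$$

Hence the $j$th summand is at most

$$2C_0\sum_{l\ge l_0}\sqrt{2^l/n}\,\min\big(\|Q_{j,l}\Delta_j\|_n,\|Q_{j,l}f_j^0\|_n\big),$$

which vanishes for $j\notin\mathcal A$. Bound the minimum by $\|\Delta_j\|_n$ if $l=l_0$ or $2^l\le k$, and by $2^{-m(l-1)}I(f_j^0)$ otherwise. Summing the geometric series proves the inequality.

The infimum is at most $\sqrt{\log p/n}\,\|\Delta_j\|_n+2n^{-1/2}\|\Delta_j\|_n^\alpha I^{1-\alpha}(f_j^0)$. The last assertion follows from Hölder's inequality, since $2(1-\alpha)/(2-\alpha)=\gamma$ and $\rho_n^{1-\alpha/2}=n^{-1/2}$. $\square$

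PROOF OF THEOREM 1. Put

$$z^2=D_0+D+W,\qquad E=\Psi(z),\qquad\lambda_1=\frac{12C_1E}{\phi z\sqrt s},\qquad\lambda_3=\frac{w^2E}{z^2}.$$

Then $E\le2z^2$, $\lambda_3V\le E$ and $\Psi(x)\le E(1+x/z)$. Let $\Lambda^2(f)$ denote the right-hand side of (2), and set $y=\Lambda(\Delta)$. We write $\tau_{\rm in}$ and $\tau_{\rm out}$ for their values at $\Delta$. Lemma 2 and $I^2(\hat f_j)\ge I^2(\Delta_j)/2-I^2(f_j^0)$ give, on $\mathcal S$,

$$\tfrac12\|\Delta\|_n^2+\frac{Ey^2}{4z^2}+\lambda_1(\tau_{\rm out}-\tau_{\rm in})\le CE+\frac{2C_1Ex}z.\tag{9}$$

If $\tau_{\rm out}\le3\tau_{\rm in}$, then $x\le y/\phi$ and $\tau_{\rm in}\le\sqrt{2s}\,y/\phi$.

Otherwise, choose $v_j\in\mathcal H_j$, $j\in\mathcal A$, with $\tau(v_j)=\tau_{\rm out}/s$. Choose their signs so that $v=\sum v_j$ has $\|v\|_n^2\le\sum\|v_j\|_n^2$. Both $\Lambda(v)$ and $(\sum\|v_j\|_n^2)^{1/2}$ are then at most $\tau_{\rm out}/\sqrt s$. Moreover,

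$$\tau_{\rm in}(\Delta+v)\ge\tau_{\rm out}-\tau_{\rm in}\ge2\tau_{\rm out}/3,$$

so (2) applies to $\Delta+v$. This yields $x\le(y+2\tau_{\rm out}/\sqrt s)/\phi$. The last term in (9) is therefore at most $CEy/z+\lambda_1\tau_{\rm out}/3$.

In both cases,

$$\tfrac12\|\Delta\|_n^2+\frac{\lambda_1}4(\tau_{\rm in}+\tau_{\rm out})\le E\Big(C+C\frac yz-\frac{y^2}{4z^2}\Big)\le C'E.$$

This gives both assertions. $\square$

PROOF OF THEOREM 4(ii). Take $J=B+\lambda\|\cdot\|_n$ with $\lambda=2C_1\delta\sqrt{(k+\log p)/n}$, and let the first component be the active one. Put

$$k_1=\min\{k,(nR^2)^{1/(2m+1)}\},\qquad\mu=\lambda+C_1\sqrt{(k_1+\log p)/n},\qquad y=\sum_{j>1}\|\Delta_j\|_n.$$

On $\mathcal S$, Lemma 2 gives

$$\|\Delta\|_n^2+\lambda y\le\mu\|\Delta_1\|_n+C_1Rk_1^{1/2-m}n^{-1/2}.$$

Incoherence implies $\|\Delta_1\|_n\le\|\Delta\|_n+\delta y$, and $\delta\mu\le\lambda$. Hence $\|\Delta\|_n^2\le\mu^2+2C_1Rk_1^{1/2-m}n^{-1/2}$. Comparing the objective at $\hat f$ and at zero also gives $\|\Delta\|_n\le\|f^0\|_n\le R$ on $\mathcal S$. Thus $\|\Delta\|_n^2\le C(\Phi_k(R)+\log p/n)$ with probability at least $1/2$. Since $\|\Delta\|_n$ is $n^{-1/2}$-Lipschitz in $\varepsilon$, (8) gives the same bound in expectation. $\square$

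## APPENDIX B: PROOFS OF THE LOWER BOUNDS

**B.1. Designs with prescribed inner products.** Let $\mathcal X\subset[0,1]$ have $K$ points. Let $\mathcal H$ be the space of centered functions on $\mathcal X$, with the inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$ of the uniform distribution. A *pattern* is an element of $\mathcal H$ with values $\pm1$. The next lemma rests on a classical orthogonal array; see [8].

LEMMA 3. *Let $K$, $n_0$, $1/\delta\ge1$ and $n$ be powers of two. Let $Z_1,\ldots,Z_q$ be centered variables with values in $\{0,\pm\delta,\pm1\}$ on a uniform probability space with $n_0$ points, and let $h_1,\ldots,h_q$ be patterns. If*

$$n\ge2n_0(K/\delta)\max(q,K/\delta),$$

*there are $q$ covariates, each with the uniform empirical distribution on $\mathcal X$, such that*

$$(f_i,f_j)_n=\beta_i\beta_j\,\mathbb E[Z_iZ_j]\quad(i\ne j),\qquad\text{where }\beta_j=\langle f_j,h_j\rangle.$$

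PROOF. Take a field $\mathbb F$ of characteristic two whose order lies between $\max(q,K/\delta)$ and twice that number. Choose distinct $v_1,\ldots,v_q\in\mathbb F$ and an additive map $\pi$ from $\mathbb F$ onto a group $\mathbb G$ of order $K/\delta$. Index the rows by $(\omega,y,y')$, where $\omega$ is a point of the probability space, $y\in\mathbb F$ and $y'\in\mathbb G$. The variables $y'+\pi(v_jy)$ are uniform, pairwise independent, and independent of $\omega$.

Given $\omega$, obtain $x^{(j)}$ from the $j$th of these variables by sending exactly $(1+Z_j(\omega)h_j(x))/\delta$ elements of $\mathbb G$ to each $x\in\mathcal X$. Conditionally on $\omega$, the covariates are pairwise independent and $f_j$ has mean $\beta_jZ_j(\omega)$. Finally, repeat all rows equally often. $\square$

The remaining $p-q$ covariates are taken constant and play no role. We call a covariate *free* if $Z_j=0$. Define

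$$P(y)=\arg\min_{f\in\mathcal H}\{\|y-f\|^2+J(f)\},\qquad\xi_j=\Pi_j\varepsilon.$$

The map $P$ is monotone and 1-Lipschitz. Each $\xi_j$ is distributed as a centered Gaussian element $\zeta$ of $\mathcal H$ with $\mathrm{Var}\langle\zeta,f\rangle=\|f\|^2/n$. For free covariates, the $\xi_j$ are independent and $\hat f_j=P(f_j^0+\xi_j)$.

Suppose that a pattern $h$ is constant on each of $N$ intervals which cover $\mathcal X$ and are at mutual distance at least $d$. Joining its values by rescaled copies of a fixed smooth step shows that

$$I^2(h)\le CNd^{1-2m}.\tag{10}$$

**B.2. A lower bound for the penalty.** Let $K=Lk$ with $L\in\{2,2^{m+1}\}$, and put $\vartheta=1/(40\sqrt L)$. Let $e_1,\ldots,e_k\in\mathcal H$ have disjoint supports of size $L$, on which they take the values $\pm1$. A *random pattern* is $\sum_\nu\sigma_\nu e_\nu$, with independent uniform signs $\sigma_\nu$ which are independent of $\varepsilon$. Probabilities below refer to both the signs and the noise. After a union bound over the penalties, Fubini's theorem provides fixed signs for which the same probability bound holds over the noise alone.

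LEMMA 4. *Let $h_1,\ldots,h_g$ be independent random patterns, and let $a\ge\kappa=\sqrt{gk/n}$. Suppose that the design, which may depend on the patterns, has $N\ge g$ free covariates with $f_j^0=0$. With probability at least $1-Ce^{-cgk}$, either $\|\Delta\|_n^2\ge\vartheta^2Nk/(4n)$, or*

$$\sum_{j=1}^gJ(f_j)\ge\frac{a\kappa}2\quad\text{whenever}\quad\sum_{j=1}^g\Big\|f_j-\frac{ah_j}{\sqrt g}\Big\|^2\le\vartheta^2a^2.\tag{11}$$

PROOF. If $\mathbb E\|P(\zeta)\|^2>\vartheta^2k/n$, apply (8) to $(\sum\|P(\xi_j)\|^2)^{1/2}$, the sum being over the $N$ free covariates. This gives the first alternative.

Otherwise, take independent copies $\zeta_1,\ldots,\zeta_g$ of $\zeta$, and realize the signs of $h_j$ as those of $\langle\zeta_j,e_\nu\rangle$. In $\mathcal H^g$, write $\boldsymbol\zeta=(\zeta_j)$, $\mathbf z=(P(\zeta_j))$ and $\mathbf h=(ah_j/\sqrt g)$. Then $\langle\boldsymbol\zeta,\mathbf h\rangle$ is $a\kappa$ times the average of $gk$ independent absolute standard normal variables. By (8), with probability at least $1-Ce^{-cgk}$,

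$$\langle\boldsymbol\zeta,\mathbf h\rangle\ge a\kappa/2,\qquad\|\boldsymbol\zeta\|\le2\sqrt L\,\kappa,\qquad\|\mathbf z\|\le2\vartheta\kappa.$$

We have $2(\zeta_j-P(\zeta_j))\in\partial J(P(\zeta_j))$ and $J\ge0$. So for $\mathbf f=(f_j)$ with $\|\mathbf f-\mathbf h\|\le\vartheta a$,

$$\begin{aligned}\frac12\sum_jJ(f_j)&\ge\langle\boldsymbol\zeta-\mathbf z,\mathbf f-\mathbf z\rangle\\&\ge\langle\boldsymbol\zeta,\mathbf h\rangle-\vartheta a\|\boldsymbol\zeta\|-\|\mathbf z\|(2a+\|\boldsymbol\zeta\|)\ge\Big(\frac12-10\sqrt L\,\vartheta\Big)a\kappa=\frac{a\kappa}4.\qquad\square\end{aligned}$$

**B.3. Proof of Theorem 2.** We use small constants $c_0$, $c_1$ and $c_2$, of which $c_1$ is chosen last.

*Parameters.* Put $I_0=(U/s)^{1/\gamma}$, $\bar k=(sI_0^2/W)^{1/(2m)}$ and $E=D^{1-\alpha/2}W^{\alpha/2}$. Then $E^2=Ws\bar k/n$, and (4) and (5) give

$$\log p\le\bar k\le w^{-1/m}\le n^{1/3},\qquad s\bar k/n\le W.$$

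Let $g$ be the largest power of four with $g\le s-10$, so that $g\ge s/44$. Let $k$ be the largest power of two with $k\le c_1^2\bar k$. Put $a=c_1\sqrt W$ and $\kappa=\sqrt{gk/n}$. Then

$$\kappa\le a,\qquad a\kappa\ge cE,\qquad gk\ge cs\log p.$$

Let $\eta$ be the power of $1/2$ in $(c_2\kappa/(2a),c_2\kappa/a]$, and put $N=g/\eta$. Since $sW\le1$, we have $N\le(2c_1/c_2)\sqrt{n/k}$.

*The marginal design.* Define $d$ by $d^{m-1/2}k^{-1/2}=c_0w$. As $wk^m\le1$, we have $d\le2^{-m-2}/k$ for small $c_0$. Let $\mathcal X$ consist of the $2k$ clusters

$$\{(\nu-1)/(2k)+id:\ 0\le i<2^m\},\qquad\nu=1,\ldots,2k.$$

Let $e_\nu$ be $1$ on cluster $2\nu-1$ and $-1$ on cluster $2\nu$. Let $u$ be the pattern whose value at the $i$th point of each cluster is $(-1)^{b(i)}$, where $b(i)$ is the binary digit sum of $i$. For every random pattern $h$ and every $f\in\mathcal H$,

$$I(h)\le Ck^m,\qquad I(u)\le\frac C{c_0w},\qquad|\langle f,u\rangle|\le Cc_0wI(f).\tag{12}$$

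The first two bounds follow from (10). For the third, the sum of $uf$ over a cluster is, up to sign, an iterated difference of an interpolant $F$ with steps $d,2d,\ldots,2^{m-1}d$. Its absolute value is at most $Cd^{m-1/2}(\int_{\rm cluster}|F^{(m)}|^2)^{1/2}$. Average over the clusters and apply the Cauchy–Schwarz inequality.

*The joint design.* Let $H^{(4)}$ be the $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere, and let $H^{(g)}$ be its tensor power of order $g$. This matrix has orthogonal columns, and its row and column sums are $\sqrt g$. Take independent uniform signs $\omega_1,\omega_2$, uniform row indices $y_1\le g$ and $y_2\le4$, and a sign $\chi$ with $\mathbb P(\chi=-1)=\eta$. This requires $n_0=16N$ points. Apply Lemma 3, with $\delta=1$, to the following covariates.

| Covariates | Number | $Z_j$ | Pattern | $f_j^0$ |
|---|---|---|---|---|
| smooth | $g$ | $\omega_1H^{(g)}_{y_1j}$ | random $h_j$ | $ah_j/\sqrt g$ |
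| their proxies | 2 | $\omega_1\chi$ | $u$ | 0 |
| rough | 4 | $\omega_2H^{(4)}_{y_2j}$ | $u$ | $au$ |
| their proxies | 4 | $\omega_2\chi$ | $u$ | 0 |
| free | $N+s-g-10$ | 0 | $u$ | 0 |

The number of rows needed is at most $C(N^2k+Nk^2)$. This is at most $n$ for small $c_1$, by the bound on $N$ and $k\le n^{1/3}$.

Let $\mathcal A$ consist of the $g+10$ covariates which are not free and $s-g-10$ free ones. At the end we add arbitrarily small components, so that the active set is exactly $\mathcal A$. This preserves the lower bound, because $\hat f$ is 1-Lipschitz in $Y$. By (12), the smooth components have roughness at most $Cc_1I_0$, and the rough ones at most $C(c_1/c_0)\sqrt V$. For small $c_1$, (4) shows that the perturbed function belongs to $\mathcal F(s,U,V)$ and has the form stated in the theorem.

*Compatibility.* Lemma 3 gives

$$\|f\|_n^2=G_1^2+G_2^2+\sum_{j\text{ not free}}\|f_j-\beta_jh_j\|^2+\sum_{j\text{ free}}\|f_j\|^2.\tag{13}$$

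Here $G_1$ is the $L_2$-norm of $\sum_{\rm smooth}\beta_jZ_j+\beta'\omega_1\chi$, where $\beta'$ is the sum of the coefficients of the two proxies. The term $G_2$ is defined in the same way for the rough covariates.

The smooth $Z_j$ are orthonormal, so

$$\phi^2\sum_{\rm smooth}\beta_j^2\le\phi^2(G_1+|\beta'|)^2\le G_1^2+\beta'^2/(1-\phi^2).$$

For the ten rough covariates and proxies, (12) gives $|\beta_j|\le Cc_0wI(f_j)$. Hence (2) holds for all $f$ if $c_0$ is small.

Minimizing over $\beta'$ also shows that $G_1^2\ge(1-(1-2\eta)^2)\sum_{\rm smooth}\beta_j^2$, and likewise for $G_2$. Thus

$$\|f\|_n^2\ge\eta\sum_{j\text{ smooth or rough}}\|f_j\|^2.\tag{14}$$

*Proof of* (i). Let $\Pi$ project on the sum of the spaces $\mathcal H_j$ of the covariates which are not free. Its rank is at most $Cgk$. With probability at least $1-Ce^{-cgk}$, we have $\|\Pi\varepsilon\|_n\le C\kappa$ and the conclusion of Lemma 4. The first alternative of that lemma gives $\|\Delta\|_n^2\ge\vartheta^2\kappa^2/(4\eta)\ge ca\kappa$. So assume (11), and suppose that

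$$\|\Delta\|_n^2\le\vartheta^2\eta a^2.\tag{15}$$

By (14), $\sum\|\Delta_j\|^2\le\vartheta^2a^2$ over the smooth and rough covariates. Hence $\sum_{\rm smooth}J(\hat f_j)\ge a\kappa/2$.

Let $\bar f\in\mathcal H$ be the average of the four fitted rough components. Then $\langle\bar f,u\rangle\ge3a/4$. Put $v=a\bar f/(2\langle\bar f,u\rangle)$. The multiplier of $\bar f$ lies in $(0,2/3]$, so convexity and $J(0)=0$ give

$$6J(v)\le4J(\bar f)\le\sum_{\rm rough}J(\hat f_j).$$

Let $\tilde f$ have the component $v$ on each of the six proxies and zero elsewhere. For $\tilde f-f^0$, we have $G_1^2=4\eta a^2$ and $G_2^2=16\eta a^2$. By (13), the part of $\bar f$ orthogonal to $u$ has squared norm at most $\|\Delta\|_n^2/4$. Therefore $\|\tilde f-f^0\|_n^2\le21\eta a^2$.

Now compare the objective at $\hat f$ with its value at $\tilde f$ plus the fitted free components. We obtain

$$\begin{aligned}\frac{a\kappa}2\le\sum_{\rm smooth}J(\hat f_j)&\le\|\tilde f-f^0\|_n^2+2\|\Pi\varepsilon\|_n\big(\|\tilde f-f^0\|_n+\|\Delta\|_n\big)\\&\le21\eta a^2+C\sqrt\eta\,a\kappa\le(21c_2+C\sqrt{c_2})\,a\kappa,\end{aligned}$$

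where $C$ depends only on $m$. This is false for small $c_2$. So (15) fails, and $\|\Delta\|_n^2\ge ca\kappa\ge c'E$. Since $gk\ge cs\log p$, a union bound over the list proves (i).

*Proof of* (ii). Use the same design with $\chi\equiv1$. The proof of (2) is unchanged. Let $f^{(1)}$ consist of the smooth components $ah_j/\sqrt g$, and let $f^{(2)}$ have the component $au/2$ on each of their two proxies. Add the same small components to both, so that both have active set $\mathcal A$ and belong to $\mathcal F(s,U,V)$.

By (13), $\|f^{(1)}-f^{(2)}\|_n=0$, so the data have the same distribution under both. However,

$$\sum_j\|f_j^{(1)}-f_j^{(2)}\|_n\ge a\sqrt g\ge c\sqrt{sW}.$$

Under one of the two, any estimator errs by at least half this distance with probability at least $1/2$. $\square$

**B.4. Incoherent designs.** Let $\mathcal X_k$ consist of the points $i/(3k)$, $0\le i<k$, and their reflections in $1/2$. Let $u$ be $-1$ on the left half and $1$ on the right half. Let $e_\nu$ be the restriction of $u$ to the $\nu$th reflected pair. By (10), $\|u\|_{\rm Sob}\le C$, and $\|h\|_{\rm Sob}\le Ck^m$ for every random pattern $h$.

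Let $t\ge\delta^{-2}$ be an integer and $\omega$ a uniform sign. In Lemma 3, give the first covariate $Z_1=\omega$ and a random pattern $h$. Add a set $\mathcal P$ of $t$ covariates with $Z_j=\delta\omega$ and pattern $u$, and $2t$ free covariates. This is possible if

$$n\ge32(k/\delta)\max(t,k/\delta).\tag{16}$$

The design is $\delta$-incoherent, and

$$\|f\|_n^2=\Big(\beta_1+\delta\sum_{\mathcal P}\beta_j\Big)^2+\|f_1-\beta_1h\|^2+\sum_{\mathcal P}\big(\|f_j\|^2-\delta^2\beta_j^2\big)+\sum_{\rm free}\|f_j\|^2.\tag{17}$$

By the Cauchy–Schwarz inequality,

$$\|f\|_n^2\ge\frac{\|f_1\|^2}\Gamma+\sum_{\rm free}\|f_j\|^2,\qquad\Gamma=1+\frac{t\delta^2}{1-\delta^2}\le3t\delta^2.\tag{18}$$

Put $\kappa=\sqrt{k/n}$, $a=t\delta^2\kappa$ and $b=\delta\kappa/32$. Consider the condition

$$\mathbb E\|P(bu+\zeta)-bu\|^2\le b^2/16.\tag{19}$$

It says that the penalty recovers the weak smooth signal $bu$ on a free covariate. Such a penalty also fits the shrinkage bias of the first component on the covariates in $\mathcal P$.

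LEMMA 5. *Let $f_1^0=ah$, and let $f_j^0=0$ on $\mathcal P$ and on at least $t$ free covariates. If (19) holds, then $\|\Delta\|_n^2\ge ct\delta^2k/n$ with probability at least $1-Ce^{-ck}$.*

PROOF. For $j\in\mathcal P$, put $d_j=\|P(bu+\xi_j)-bu\|$. By (17), $\|\sum_{\mathcal P}f_j\|_n^2\le2t\delta^2\sum_{\mathcal P}\|f_j\|^2$. By duality, $\varepsilon\mapsto(\xi_j)_{j\in\mathcal P}$ is $\sqrt{2t\delta^2/n}$-Lipschitz. So (8) shows that, with probability at least $1-Ce^{-ck}$,

$$\sum_{\mathcal P}d_j^2\le tb^2/4,\qquad|\langle\xi_1,h\rangle|\le\kappa/16,\qquad\|\xi_1\|\le2\kappa.$$

Apply Lemma 4 with $g=1$ and $N=t$. Its first alternative gives the assertion, so assume (11). If $\|\Delta_1\|>\vartheta a$, then (18) gives the assertion, so assume $\|\Delta_1\|\le\vartheta a$ as well.

Let $\hat\beta_j$ be the coefficient of $\hat f_j$ on its pattern, and put $\theta=\hat\beta_1-a+\delta\sum_{\mathcal P}\hat\beta_j$. Lemma 3 gives $(\Delta,\hat f_1)_n=\theta\hat\beta_1+\|\hat f_1-\hat\beta_1h\|^2$. From (11), (7) and $J(0)=0$,

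$$\frac{a\kappa}4\le\frac{J(\hat f_1)}2\le(\varepsilon-\Delta,\hat f_1)_n\le\frac{a\kappa}{16}+2\vartheta a\kappa-\theta\hat\beta_1\le\frac{a\kappa}8-\theta\hat\beta_1.$$

As $0<\hat\beta_1\le2a$, we get $-\theta\ge\kappa/16$, that is, $-\delta\theta\ge2b$.

For $j\in\mathcal P$, condition (7) reads

$$\hat f_j=P\big(\xi_j+(-\delta\theta+\delta^2\hat\beta_j)u\big).$$

If $|\hat\beta_j|\le b$, the coefficient of $u$ here is at least $b$. Monotonicity of $P$ then gives $\hat\beta_j\ge\langle P(\xi_j+bu),u\rangle\ge b-d_j$. Hence $|\hat\beta_j|+d_j\ge b$ in every case, and $\sum_{\mathcal P}\hat\beta_j^2\ge tb^2/4$. By (17), $\|\Delta\|_n^2\ge3tb^2/16$. $\square$

PROOF OF THEOREM 3. Take $t=s-1$ and $f_1^0=ah$, and put $f_j^0=bu$ on $t$ free covariates. This gives (i). Part (ii) follows from (18) and the Cauchy–Schwarz inequality, since $\Gamma+t\le s/(1-\delta^2)$.

For a penalty satisfying (19), use Lemma 5. For any other penalty, the $t$ active free covariates have total expected squared error greater than $tb^2/16$. By (8), their error is at least $tb^2/64$ with probability at least $1-2e^{-ck}$. A union bound gives (iii). $\square$

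PROOF OF THEOREM 4(i). Let $A$ be a large constant and $\bar k=n^{1/(2m+1)}$. Let $\mathcal K$ be the set of powers of two in $[A/\delta^2,\bar k]$. Let $k_*$ be the smallest $k\in\mathcal K$ for which (19) holds on $\mathcal X_k$, and put $k_*=\bar k$ if there is none. It suffices to bound each of

$$\min(R^2,\delta^2k_*/n),\qquad\rho_nR^\gamma,\qquad T=Rk_*^{1/2-m}n^{-1/2}$$

by $C(\psi_J(R)+1/n)$.

For the first, put $k'=\min(k_*/2,cnR^2/\delta^2)$, with $c$ so small that $\|bu\|_{\rm Sob}\le R$ whenever $k\le k'$. If $k'<2A/\delta^2$, the first quantity is at most $C/n$. Otherwise, (19) fails for some $k\in\mathcal K\cap[k'/2,k']$. A single covariate, uniform on $\mathcal X_k$ and with signal $bu$, then shows that $\psi_J(R)>b^2/16\ge c\delta^2k'/n$.

The second is the classical minimax bound. It is at most $C/n$ if $nR^2$ is bounded. Otherwise, take a power of two $k\asymp(nR^2)^{1/(2m+1)}$ such that $\|\sqrt{k/n}\,h\|_{\rm Sob}\le R$ for all random patterns $h$ on $\mathcal X_k$. This signal has $k$ independent coordinates $\pm n^{-1/2}$, each observed with variance $1/n$. Its Bayes risk is at least $ck/n\ge c'\rho_nR^\gamma$.

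For the third, note that $\rho_nR^\gamma=T^\gamma(k_*/n)^{1-\gamma}$. If $T\le Ak_*/n$, the second bound therefore suffices. Otherwise, $R\le1$ implies $k_*<\bar k$, so that $k_*\in\mathcal K$ and (19) holds. Take

$$t=\lfloor2nT/(A\delta^2k_*)\rfloor\ge\delta^{-2}.$$

Then $\|ah\|_{\rm Sob}\le CR/A\le R$. Since $A/\delta^2\le k_*\le n^{1/3}$,

$$(k_*/\delta)^2\le n/A,\qquad tk_*/\delta\le2\sqrt n\,k_*^{2-m}/A\le2n/A.$$

For large $A$, (16) holds and the probability in Lemma 5 is at least $1/2$. Applying that lemma with the single component $ah$ gives $\psi_J(R)\ge ct\delta^2k_*/n\ge c'T$. $\square$
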